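# Precise Asymptotic Memorization and Privacy for Multiclass Classification in the Bi-Level Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much information about its training examples an accurate classifier must retain in the Gaussian bi-level model, where the number of classes $k$ grows with the sample size $n$. Let $\mu\asymp n^{q+r-1}$ be the factor that decides whether min-norm regression succeeds. Up to factors $n^{o(1)}$, the answer is $k\mu^2$ nats per example whenever this quantity is at least one. A polynomial-time learner attains it, and below it every learner falls to chance accuracy. Consequently, the threshold for learning $n^t$ classes with differential privacy is $t=\min\{1-r,\,2(1-q-r)\}$.

We also determine how much the two standard classifiers can be made to forget. The best accurate post-processing of the min-norm interpolator retains $k^2\max\{1,\mu^2\}$ nats per example. For the noninterpolating averaging classifier the figure is $k^2\mu^2$. Both exceed the optimum by a factor of at least $k$.

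## 1 Introduction

This paper continues the study of many-class learning in the bi-level ensemble begun by Subramanian et al. (2022). Wu and Sahai (2023) found exactly when minimum-norm interpolation (MNI) generalizes in this model. They also argued that a noninterpolating rule, which averages the examples of each class, generalizes in a larger region.

This suggests that fitting individual examples is dispensable. However, a classifier can store a great deal about its examples without interpolating their labels. How much does it have to store? How much of what MNI and averaging store can be erased afterwards?

### Our contributions

We answer both questions at the level of polynomial exponents, with strong converses that hold for arbitrary classifiers, linear or not. Three conclusions stand out.

1. In the regime where classification works but regression fails, every accurate learner memorizes polynomially many nats per example.
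2. The classes can share this cost. The optimum is linear in $k$, whereas the cost for MNI and averaging is quadratic.
3. We obtain the full phase diagram for private learning. Subject to the ensemble's other constraints, a private learner can handle the square of the number of classes available to any private post-processing of the averaging classifier.

### 1.1 Brief treatment of related work

Muthukumar et al. (2021) showed that binary classification can succeed in the bi-level model when regression fails. Tan et al. (2023) study membership inference under overparameterization, and Ranade and Sahai (2026) discuss memorization and privacy in a stylized spiked model. Cheng et al. (2022) and Cheng and Barber (2026) ask when accurate regression requires small training error. Feldman (2020) shows that long-tailed data can force label memorization.

We use the information-theoretic notion of Brown et al. (2021). The closest work is that of Feldman, Kornowski and Lyu (2025), and the idea of deriving memorization from strong data processing inequalities is theirs. They obtain tight bounds for binary cluster identification, and treat mixtures by adding the costs of the clusters. A recent preprint (arXiv:2612.46744) develops such inequalities for estimation problems, including estimation of a principal component.

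Our bound for constant $k$ is in the same spirit as these results, but they do not give the dependence on $k$. Adding the costs of $k$ clusters with $n/k$ examples each would suggest $k^2\mu^2$ nats per example. We show that this is wrong for the bi-level model, where every example is informative about every class.

On the algorithmic side, margin-based private learners (Nguyen et al., 2020; Bassily et al., 2022) use about as many examples as the inverse squared margin. In the notation below this quantity is about $kD$, whereas our learner needs only $\sqrt k\,D+ks$ examples. We build on the noisy power method (Hardt and Price, 2014) and propose-test-release (Dwork and Lei, 2009). Mehta et al. (2022) also share second-moment information across classes in private training.

## 2 Problem setup

A *frame* is a matrix with orthonormal columns.

**Definition 1 (Bi-level ensemble).** Fix $p>1$, $0\le t<r<1$ and $0<q<p-r$. Set
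$$d=\lfloor n^p\rfloor,\qquad s=\lfloor n^r\rfloor,\qquad k=c_k\lfloor n^t\rfloor\ge2,$$
where $c_k$ is a fixed positive integer. Let $\lambda$ be the ratio of the favored variance $n^{-q}d/s$ to the unfavored variance $(1-n^{-q})d/(d-s)$, so that $\lambda\sim n^{p-q-r}$.

Let $U=[W\ V]$ be a uniformly random $d\times s$ frame, with $W=[w_1\cdots w_k]$. Given $U$, examples $(x,\ell)$ are independent, with
$$x\sim N(0,\Sigma),\qquad \Sigma=I+(\lambda-1)UU^\top,\qquad \ell=\arg\max_{m\in[k]}\langle w_m,x\rangle .$$

This is the model of Wu and Sahai, rescaled and rotated. The rotation enforces their convention that the favored directions are unknown. It does not affect MNI or averaging. We write
$$D\triangleq d/\lambda\sim n^{q+r},\qquad \mu\triangleq D/n\sim n^{q+r-1}.$$

A *learner* is a randomized map from a training set $S$ of $n$ examples to a classifier $h$. It may know $d,s,k,\lambda$. Its accuracy $\mathsf{acc}$ is the probability that $h(x)=\ell$ on a fresh example.

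**Definition 2 (Memorization and privacy).** The memorization per example, in nats, is
$$\mathsf{mem}\triangleq I(h;S\mid U)/n .$$
A learner is *$(\varepsilon,\delta)$-private* if $\Pr[h(S)\in\mathcal E]\le e^\varepsilon\Pr[h(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $S,S'$ differing in one example. It *leaks at most $b$* if either $\mathsf{mem}\le b$, or it is $(b,\delta)$-private with $\delta=o(1/n)$.

Conditioning on $U$ ensures that knowledge of the population is not counted as memorization.

Let $X\in\mathbb R^{n\times d}$ hold the training features and $Y\in\{0,1\}^{n\times k}$ the one-hot labels. A weight matrix $F=[f_1\cdots f_k]$ predicts $\arg\max_m\langle f_m,x\rangle$. The two standard choices are
$$F_{\sf avg}\propto X^\top Y,\qquad F_{\sf MNI}\propto X^\top(XX^\top)^{-1}\big(Y-\tfrac1k\mathbf 1\mathbf 1^\top\big).$$

**Definition 3 (Post-processing).** A learner is a *post-processing of $F$* if it computes its output from $F+\zeta G$ alone. Here $G$ is an independent standard Gaussian matrix, and $\zeta\ge n^{-C}$ is deterministic, for some constant $C$.

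The perturbation models storing the weights to finite precision, and $C$ may be arbitrarily large. Pruning, quantization, adding noise and data-free distillation are all examples.

## 3 Main results

**Theorem 3.1 (Optimal memorization).** Let $\tau\triangleq t+2(q+r-1)$, so that $n^\tau\asymp k\mu^2$. Fix $u\ge0$.

* **(a)** Suppose that $u>\tau$, $t<1-r$ and $p+1>2(q+r)$. Then there is a polynomial-time learner that outputs a linear classifier with $\mathsf{acc}\to1$. It has $\mathsf{mem}=o(n^u)$ and is $(o(n^u),\exp(-n^{\Omega(1)}))$-private.
* **(b)** If $u<\tau$, every learner that leaks at most $n^u$ has $\mathsf{acc}\le 1/k+o(1)$.
* **(c)** If $t>1-r$, every learner has $\mathsf{acc}\to0$.

Part (c) is a short counting argument, included to complete the phase diagram. Taking $u=0$ gives that diagram.

**Corollary 3.2 (Private learning).** Fix $\varepsilon>0$ and let $\exp(-n^{o(1)})\le\delta=o(1/n)$. The best accuracy of an $(\varepsilon,\delta)$-private learner is
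$$\begin{cases}1-o(1),& t<\min\{1-r,\ 2(1-q-r)\},\\ 1/k+o(1),& t>\min\{1-r,\ 2(1-q-r)\}.\end{cases}$$

For $\varepsilon>1$, the negative statement uses part (b) with a small $u>0$.

For comparison, Wu and Sahai prove that the generalization region of MNI is
$$t<\min\{1-r,\ p+1-2\max\{1,q+r\}\}. \tag{1}$$
Their calculation for averaging gives
$$t<\min\{1-r,\ p+1-2(q+r)\}. \tag{2}$$
Theorem 3.1(a) covers both regions.

The private region is (2) with $p$ replaced by $1$. In this sense, privacy removes exactly the benefit of overparameterization. For constant $k$, the private threshold is $q+r=1$, which is the threshold for regression.

**Theorem 3.3 (What MNI and averaging cannot forget).** Let $F=F_{\sf MNI}$ and assume (1), or let $F=F_{\sf avg}$ and assume (2). Define $\tau_F$ by
$$\tau_{\sf MNI}=2t+2\max\{q+r-1,0\},\qquad \tau_{\sf avg}=2t+2(q+r-1).$$
Fix $u\ge0$.

* **(a)** If $u>\tau_F$, some post-processing of $F$ has $\mathsf{acc}\to1$ and $\mathsf{mem}\le n^u$.
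* **(b)** If $u<\tau_F$, every post-processing of $F$ that leaks at most $n^u$ has $\mathsf{acc}\le1/k+o(1)$.

The table summarizes the results. Each memorization entry is tight up to $n^{o(1)}$ when it is at least one.

| The learner sees | Nats per example | Accuracy with privacy requires |
|---|---|---|
| the training set | $k\mu^2$ | $t\le2(1-q-r)$ |
| $F_{\sf avg}$ | $k^2\mu^2$ | $t\le1-q-r$ |
| $F_{\sf MNI}$ | $k^2\max\{1,\mu^2\}$ | $t=0$ and $q+r\le1$ |

For example, take $(p,q,r,t)=(1.5,0.3,0.5,0.3)$. Both MNI and averaging generalize, but any accurate post-processing retains at least $n^{0.6-o(1)}$ and $n^{0.2-o(1)}$ nats per example, respectively. Our learner generalizes with $\varepsilon\to0$.

## 4 Technical overview

The converses have two steps. An accurate classifier must know a lot about $W$, and it cannot acquire this knowledge without also retaining noise.

### 4.1 Accuracy requires information

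**Proposition 4.1.** Let $h$ be any classifier jointly distributed with $U$. If $I(h;W\mid V)\le n^{-\eta}kD$ for a constant $\eta>0$, then $\mathsf{acc}\le1/k+o(1)$.

Direct concentration of measure gives this statement with $D$ in place of $kD$. To gain the factor $k$, we couple $k$ test points, one for each class. We start at one random point of a sphere and move through the same small angle toward each class direction. The resulting points have identical conditional laws and nearly orthogonal displacements. Their average accuracy therefore has a Lipschitz constant smaller by about $\sqrt k$.

### 4.2 A data processing inequality with side information

The training features resemble a Gaussian observation of $W$. They are not exactly one, since $W$ is a frame, and the labels give further information about $W$. The next inequality tolerates both problems.

**Proposition 4.2.** Let $\Gamma$ and $G$ be independent standard Gaussian matrices with the same number of rows. Let $T$ and $h$ be arbitrary random variables, let $P$ be a matrix determined by $T$, and set $\Xi=\Gamma P+G$. Suppose that $h$ is constant on the event $\|P\|^2>\gamma$. Then
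$$I(h;\Gamma)\le 2\gamma\, I(h;\Xi\mid\Gamma,T)+2(1+\gamma)\,I(h;\Gamma\mid\Xi,T)+(2+4\gamma)\,I(T;\Gamma,G).$$

In our applications, the first information on the right is at most the total memorization, and the last two terms are negligible. Hence the total memorization is at least about $kD/\gamma$. For the full training set the signal-to-noise ratio is $\gamma\approx1/\mu$, which gives $kD\mu=nk\mu^2$.

### 4.3 The private learner

We run a constant number of noisy power iterations, starting from $F_{\sf avg}$. Multiplication by the sample covariance preserves favored components and shrinks unfavored ones. Each example contributes to all $k$ columns, which is the source of the saving.

Power iteration cannot remove noise that falls in the favored subspace, and releasing $F_{\sf avg}$ privately can put too much noise there. We therefore perform the first multiplication before releasing any weights. We control its sensitivity by clipping pairwise inner products and privately testing one operator norm.

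### 4.4 Completing the proof sketch

For Theorem 3.3, we show that the weights behave like a Gaussian observation of $W$ with $\gamma\approx1/\nu$, where
$$\nu_{\sf avg}=k\mu,\qquad \nu_{\sf MNI}=k(1+\mu)^2/\mu. \tag{3}$$
The memorization per example is then $kD\nu/n=k\mu\nu\asymp n^{\tau_F}$. Adding Gaussian noise to the weights attains this value.

## 5 Discussion

Avoiding interpolation and avoiding memorization are different goals in this model. When $q+r>1$, averaging has the same memorization exponent as MNI. In both cases, the excess over the optimum arises because the weights discard information about $W$ that the features contain. With a weaker signal, more noise must be retained.

Theorem 3.1 also limits compression. When $\tau>0$, an accurate classifier cannot be stored in fewer than $n^{1+\tau-o(1)}$ bits, whatever its architecture.

We have not treated the boundary cases, logarithmic factors, or the optimal memorization when it is far below one nat per example. We have also not proved Theorem 3.3(b) for weights held to infinite precision.

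## References

- R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. NeurIPS, 2022.
- G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. GAFA, 2009.
- C. Cheng, R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.
- C. Cheng, J. Duchi, R. Kuditipudi. Memorize to generalize. COLT, 2022.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- V. Feldman. Does learning require memorization? STOC, 2020.
- V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
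- M. Hardt, E. Price. The noisy power method. NeurIPS, 2014.
- *Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities.* arXiv:2612.46744.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.
- H. Mehta et al. Differentially private image classification from features. arXiv:2211.13403, 2022.
- R. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.
- V. Muthukumar et al. Classification vs regression in overparameterized regimes. JMLR, 2021.
- E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- H. L. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT, 2020.
- G. Ranade, A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032, 2026.
- R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.
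- V. Subramanian, R. Arya, A. Sahai. Generalization for multiclass classification with overparameterized linear models. NeurIPS, 2022.
- J. Tan et al. A blessing of dimensionality in membership inference through regularization. AISTATS, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
- D. X. Wu, A. Sahai. Precise asymptotic generalization for multiclass classification with overparameterized linear models. arXiv:2306.13255, 2023.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

## A Preliminaries and notation

We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le b\operatorname{polylog}(n)$. The abbreviation *w.v.h.p.* means with probability $1-n^{-\omega(1)}$. Matrix norms and error terms refer to the operator norm unless marked otherwise. The symbol $\bot$ denotes a classifier that is always wrong.

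Let $\Pi=I-UU^\top$. Let $J\in\mathbb R^{s\times k}$ be $I_k-\frac1k\mathbf 1\mathbf 1^\top$ padded with zero rows. Put $\kappa=\frac{k}{k-1}\mathbb E\max_{m\le k}z_m$ for standard Gaussian $z$, so that $\frac12\le\kappa\le2\sqrt{2\log k}$.

We use the following standard facts.

**(F1)** If $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $\sqrt a\pm(\sqrt b+\log n)$ w.v.h.p. (Vershynin, 2018).

**(F2)** Let $M_i$ be independent centered matrices of polynomial size, with $\|M_i\|\le b$. If $\sum\mathbb EM_iM_i^\top$ and $\sum\mathbb EM_i^\top M_i$ have norm at most $v$, then $\|\sum M_i\|\lesssim\sqrt v+b$ w.v.h.p. (Tropp, 2012, Theorem 1.6).

**(F3)** Let $A\sim\mathrm{Wishart}_a(b)$, with dimension $a$, identity scale and $b>a+1$ degrees of freedom. Then $\mathbb EA^{-1}=I/(b-a-1)$. For a fixed $a\times j$ frame $O$, we have $(O^\top A^{-1}O)^{-1}\sim\mathrm{Wishart}_j(b-a+j)$ (Muirhead, 1982, §3.2).

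**(F4)** Suppose that statistics are released adaptively with isotropic Gaussian noise of variances $\sigma_i^2$. Suppose that, for the same past, they differ between two datasets by at most $\Delta_i$ in Euclidean norm. If $\sum\Delta_i^2/\sigma_i^2\le v$, the two transcripts have KL divergence at most $v/2$. They also satisfy the privacy inequality for every $\varepsilon\ge v$, with $\delta=e^{-\varepsilon^2/(8v)}$ (Bun and Steinke, 2016).

**Lemma A.1 (Feature margin).** The gap between the two largest coordinates of $z\sim N(0,I_k)$ is at most $b$ with probability at most $b\sqrt{2\log k}+b^2/2$.

*Proof.* Shift the winning coordinate by $b$ in the Gaussian density. This gives $\Pr[\text{gap}>b]=\mathbb E\exp(-b\max_m z_m-b^2/2)$. Now use $e^{-x}\ge1-x$. ∎

For a weight matrix $F$, define
$$\alpha(F)=\max_m\|U^\top f_m-\kappa Je_m\|,\qquad \beta(F)=\max_m\|\Pi f_m\|/\sqrt\lambda .$$

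**Lemma A.2 (Sufficient condition for accuracy).** If $\alpha(F)+\beta(F)\le n^{-c}$ with probability $1-o(1)$, for a constant $c>0$, then $\mathsf{acc}\to1$.

*Proof.* For a test point, put $z=U^\top x/\sqrt\lambda$. Given $F$ and $U$, the score $\langle f_m,x\rangle/\sqrt\lambda$ equals $\kappa(z_m-\frac1k\sum_{j\le k}z_j)$ plus a centered Gaussian error of standard deviation at most $n^{-c}$. All $k$ errors are at most $n^{-c}\log n$ w.v.h.p. Apply Lemma A.1. ∎

**Lemma A.3 (Feature-label correlation).** Let $Z=XU/\sqrt\lambda$. W.v.h.p.,
$$Y^\top Y=\tfrac nk(I+o(1)),\qquad \big\|\tfrac kn Z^\top Y-\kappa J\big\|\lesssim\sqrt{ks/n}.$$

*Proof.* The first claim is a Chernoff bound. Since $\sum_{j\le k}z_j$ is independent of $\ell$, symmetry gives $\mathbb E\,ze_\ell^\top=\kappa J/k$. The two second moments of $ze_\ell^\top$ are $I_s$ and $(s/k)I_k$. Truncate at $\|z\|\le\sqrt s+\log n$, which changes the mean by $n^{-\omega(1)}$, and apply (F2) with $v=ns/k$. ∎

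## B Main tools

### B.1 Accuracy requires information

The first lemma is the decoupling argument of Xu and Raginsky (2017), applied to frames.

**Lemma B.1.** Let $O$ be a uniform $M\times j$ frame with $j<M$, jointly distributed with $h$. Suppose that, for each fixed $h$, the function $\Phi_h$ is $L$-Lipschitz in Frobenius norm and has mean at most $1/k$ under the uniform law. Then
$$\mathbb E\,\Phi_h(O)\le 1/k+CL\sqrt{I(h;O)/M}.$$

*Proof.* An $L$-Lipschitz function on $SO(M)$ is subgaussian with variance proxy $CL^2/M$ (Meckes, 2019, Theorem 5.17). The Donsker–Varadhan inequality gives
$$b\,(\mathbb E\Phi_h(O)-1/k)\le I(h;O)+Cb^2L^2/M$$
for every $b>0$. Optimize over $b$. ∎

**Proof of Proposition 4.1.** We condition on $V$ and average at the end using Jensen's inequality. Identify $V^\perp$ with $\mathbb R^{d'}$, where $d'=d-s+k\sim d$. Then $W$ is a uniform $d'\times k$ frame.

The $V$-component of the test point is independent noise, which we absorb into the classifier. The remaining component can be written as $aWz+g$, where $a=\sqrt{\lambda-1}$ and $z,g$ are independent standard Gaussians. The label is $\arg\max_m(az+W^\top g)_m$. Since $\lambda$ grows polynomially, Lemma A.1 shows that the label equals $\arg\max_m z_m$ with probability $1-o(1)$.

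Let $\pi_m(v)$ be the probability that $h$ outputs $m$ on $v+g$. Then $\sum_m\pi_m\le1$. Each $\pi_m$ is 1-Lipschitz, by the total variation bound for shifted Gaussians. We have
$$\mathsf{acc}=\mathbb E\,\pi_{\arg\max z}(aWz)+o(1).$$

*Case $t=0$.* The function $W\mapsto\mathbb E_z\pi_{\arg\max z}(aWz)$ is $a$-Lipschitz. For uniform $W$, the vector $Wz$ is independent of $\arg\max z$, so the mean is at most $1/k$. Lemma B.1 gives $\mathsf{acc}\le1/k+C\sqrt{kn^{-\eta}}+o(1)$.

*Case $t>0$.* Write $z=R\omega$, where $R=\|z\|$ and $\omega$ is uniform on the sphere. Fix $0<c<\min\{1,\eta/2\}$ and put
$$\psi^2=\frac{2(1-c)\log k}{k-2}.$$
Since $\max_m z_m\sim\sqrt{2\log k}$ and $R\sim\sqrt k$ in probability, we have $\max_m\omega_m\ge\sin\psi$ with probability $1-o(1)$.

Move $\omega$ through the angle $\psi$ toward $e_m$:
$$\omega^{(m)}=\omega\cos\psi+v_m\sin\psi,\qquad v_m=\frac{e_m-\omega_m\omega}{\sqrt{1-\omega_m^2}}.$$
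With $e_m$ as the pole, the latitude $\varphi$ of a uniform point has density proportional to $\cos^{k-2}\varphi$. Hence, at latitudes $\varphi\ge\psi$, the density of $\omega^{(m)}$ relative to the uniform law is at least
$$\Big(\frac{\cos(\varphi-\psi)}{\cos\varphi}\Big)^{k-2}\ge(\cos\psi)^{-(k-2)}\ge e^{(k-2)\psi^2/2}=k^{1-c}.$$
It follows that
$$\mathsf{acc}\le o(1)+\sum_m\mathbb E\big[\pi_m(aRW\omega)\mathbf 1\{\omega_m\ge\sin\psi\}\big]\le o(1)+k^c\,\mathbb E\Phi,$$
where $\Phi=\frac1k\sum_m\pi_m(aRW\omega^{(m)})$.

Condition on $(R,\omega,W\omega)$. The restriction of $W$ to $\omega^\perp$ is a uniform frame in $(W\omega)^\perp$. Under this law, every $Wv_m$ is uniform on the same sphere. So the $k$ arguments in $\Phi$ have the same law, and for fixed $h$ the mean of $\Phi$ is at most $1/k$.

At most one index has $\omega_m^2>\frac12$. Its column $v_m$ is a unit vector, and the other columns form a matrix of norm at most $\sqrt2$. Thus $\|[v_1\cdots v_k]\|\le\sqrt3$. By Cauchy–Schwarz, $\Phi$ is Lipschitz in the restricted frame with constant $aR\psi\sqrt{3/k}$.

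Finally, $(R,\omega)$ is independent of $(h,W)$, so the chain rule gives $I(h;W\mid R,\omega,W\omega)\le I(h;W)$. Apply Lemma B.1 conditionally, then average using Cauchy–Schwarz and $\mathbb ER^2=k$:
$$\mathbb E\Phi\le\frac1k+C\sqrt{\frac{\lambda\psi^2\,I(h;W\mid V)}{d}}\le\frac1k+C'\sqrt{n^{-\eta}\log k}.$$
Our choice of $c$ gives $\mathsf{acc}\to0$. ∎

### B.2 Data processing with side information

We use the entropic form of hypercontractivity; see Carlen and Cordero-Erausquin (2009).

**Proof of Proposition 4.2.** Assume that $I(T;\Gamma,G)<\infty$. The left side is a supremum over finite-valued functions of $h$, and passing to such a function cannot increase the right side. So we may assume that $h$ is finite-valued, which makes all divergences below finite almost surely.

On the event $\|P\|^2>\gamma$, both conditional informations vanish. We may therefore redefine $P=0$ there.

For fixed $P$, let $\mathsf P$ be the law of $(\Gamma,\Gamma P+G)$. Its canonical correlations are at most $\varrho$, where $\varrho^2=\gamma/(1+\gamma)$. Nelson's (1973) inequality then states that, for $f,g\ge0$,
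$$\mathbb E_{\mathsf P}f(\Gamma)g(\Xi)\le\|f\|_2\|g\|_{1+\varrho^2}.$$

Let $\mathsf Q$ be another law of the pair, with marginal densities $q_1,q_2$ relative to $\mathsf P$. Write $K=\mathrm{KL}(\mathsf Q\|\mathsf P)$, and let $K_1,K_2$ be the marginal divergences. Donsker–Varadhan with $f=q_1^{1/2}$ and $g=q_2^{1/(1+\varrho^2)}$ gives
$$\frac{K_1}2+\frac{K_2}{1+\varrho^2}\le K.$$
This rearranges to
$$K_1\le2\gamma(K-K_1)+2(1+\gamma)(K-K_2).$$

Take $\mathsf Q$ to be the law of $(\Gamma,\Xi)$ given $(h,T)$, take $\mathsf P=\mathsf P_T$ to be the reference law for $P(T)$, and average. The left side becomes $I(h,T;\Gamma)\ge I(h;\Gamma)$. By the chain rule,
$$\mathbb E(K-K_1)=I(h;\Xi\mid\Gamma,T)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Xi\mid\Gamma,T)\,\big\|\,\mathsf P_T(\Xi\mid\Gamma)\big).$$
The last term is at most $\mathbb E\,\mathrm{KL}(\mathrm{law}(\Gamma,\Xi\mid T)\|\mathsf P_T)=I(T;\Gamma,G)$. The same argument gives $\mathbb E(K-K_2)\le I(h;\Gamma\mid\Xi,T)+I(T;\Gamma,G)$. ∎

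### B.3 From privacy to information

The next lemma is an elementary relative of the max-information bound of Rogers et al. (2016).

**Lemma B.2.** Suppose that a learner leaks at most $n^u$, with $u\ge0$. Then there is $h^\circ\in\{h,\bot\}$, determined by $(h,S,U)$, such that
$$\Pr[h^\circ\ne h]=o(1),\qquad I(h^\circ;S\mid U)\le3n^{1+u}.$$

*Proof.* Only the private case needs an argument. Fix $U$ and put $\varepsilon=n^u$. Let $\mathsf Q_i$ be the law of $(h,S_{\le i})$, and let $\mathsf P_i=\mathrm{law}(h,S_{<i})\otimes\mathrm{law}(S_i)$. Resampling the $i$th input shows that $\mathsf Q_i(\mathcal E)\le e^\varepsilon\mathsf P_i(\mathcal E)+\delta$ for every event $\mathcal E$.

Let $\mathcal B_i$ be the set where $d\mathsf Q_i/d\mathsf P_i>2e^\varepsilon$, including the singular part. Then $\mathsf Q_i(\mathcal B_i)\le\mathsf Q_i(\mathcal B_i)/2+\delta$. So $\bigcup_i\mathcal B_i$ has probability at most $2n\delta=o(1)$. Set $h^\circ=\bot$ on this union and $h^\circ=h$ elsewhere.

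By induction on $i$, the law of $(h,S)$ off the union is at most $(2e^\varepsilon)^n$ times the product of its marginals. Hence $(h^\circ,S)$ has density at most $2(2e^\varepsilon)^n$ relative to $\frac12(\mathrm{law}(h)+\delta_\bot)\otimes\mathrm{law}(S)$. Mutual information is at most the divergence from any product law, so it is at most $n(\varepsilon+2)$. ∎

## C Obtaining the strong converse

**Proof of Theorem 3.1(c).** Write $U=U_0O$, where $U_0$ is a uniform frame and $O$ is an independent uniform $s\times s$ orthogonal matrix. Condition on $U_0$. The training features are then independent of $O$, so $I(h;O\mid U_0)\le n\log k$.

Put $z=U_0^\top x/\sqrt\lambda$ for a test point. Its label is $\arg\max_{m\le k}\langle o_m,z\rangle$. Let $\pi_m(v)$ be the probability that $h$ outputs $m$ when $z\sim N(v,I_s)$ and the unfavored coordinates have their usual law.

Fix a small $c>0$ and put $b^2=2(1-c)\log k$. Since $t>0$, the winning coordinate exceeds $b$ with probability $1-o(1)$. On $\{\langle o_m,z\rangle\ge b\}$, the density of $N(bo_m,I)$ relative to $N(0,I)$ is at least $k^{1-c}$.

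The function $\frac1k\sum_m\pi_m(bo_m)$ is $(b/\sqrt k)$-Lipschitz and has uniform mean at most $1/k$. Lemma B.1 therefore gives
$$\mathsf{acc}\le o(1)+k^c\Big(\frac1k+Cb\sqrt{\frac{n\log k}{ks}}\Big).$$
This tends to zero for small $c$, because $t+r>1$. ∎

**Proof of Theorem 3.1(b).** By part (c), we may assume that $t\le1-r$. Since also $t<r$, we have $k^2=o(n)$.

Condition on $V$, as in Appendix B.1. All informations below are conditional on $V$. The $V$-components of the training features are independent of everything else, so we regard them as the learner's own randomness. Write the other components as $\sqrt{\lambda-1}\,Wz_i+g_i$.

Let $H$ be the positive square root of an independent $\mathrm{Wishart}_k(d')$ matrix. Then $\Gamma=WH$ is standard Gaussian and determines $W$. The training features are the columns of $\Xi=\Gamma P+G$, where
$$P=\sqrt{\lambda-1}\,H^{-1}[z_1\cdots z_n],\qquad G=[g_1\cdots g_n].$$

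Take $T=(P,\ell_1,\dots,\ell_n)$ and $\gamma=2/\mu$. By (F1), $\|P\|^2\le\gamma$ w.v.h.p. Let $h'$ equal the variable $h^\circ$ of Lemma B.2 on this event, and $\bot$ otherwise. We bound the three terms of Proposition 4.2.

*First term.* Given $(S,U)$, the variable $h^\circ$ is independent of $(\Gamma,\Xi,T)$. Hence
$$I(h';\Xi\mid\Gamma,T)\le I(h^\circ;\Gamma,\Xi,T\mid W)\le I(h^\circ;S\mid W)\le3n^{1+u}. \tag{4}$$

*Second term.* Given $(\Xi,T)$, the output $h$ is independent of $\Gamma$. Since $h'$ is determined by $h$ and one bit, $I(h';\Gamma\mid\Xi,T)\le\log2$.

*Third term.* The labels contribute at most $n\log k$. Given $(\Gamma,G)$, the columns of $P/\sqrt{\lambda-1}$ are independent $N(0,H^{-2})$ vectors. Compare each with $N(0,I/(d'-k-1))$. By (F3) and Jensen's inequality,
$$I(P;\Gamma,G)\le\frac n2\big(\mathbb E\log\det H^2-k\log(d'-k-1)\big)\le\frac{nk}2\log\frac{d'}{d'-k-1}=o(n).$$

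Proposition 4.2 now yields
$$I(h';W\mid V)\lesssim\frac{n^{1+u}}\mu+n+\frac n\mu=kD\Big(\frac{n^u+1}{k\mu^2}+\frac1{k\mu}\Big).$$
The factor in parentheses is polynomially small, since $0\le u<\tau$ and $k\mu\ge\sqrt{k\mu^2}$. Apply Proposition 4.1 to $h'$, which equals $h$ with probability $1-o(1)$. ∎

## D The optimal learner

We prove Theorem 3.1(a), for every fixed $U$.

### D.1 The algorithm

Let $\rho=n^u\ge1$. The hypotheses allow us to choose a constant $\eta>0$ such that $\theta=n^{-\eta}$ satisfies, for large $n$,
$$\max\Big\{\frac{ks}n,\ \frac sD,\ \frac1\lambda,\ \frac D{n\lambda},\ \frac{k\mu^2}\rho\Big\}\le\theta^8. \tag{5}$$
Put $n_*=\min\{n,D\}$ and $\Lambda=8(n\lambda+d)$. Define
$$a_j=\max\{\theta^{j+1}\sqrt{n_*/s},\,1\},\qquad b_j=\theta^{-1/2}a_j\sqrt{k\lambda},\qquad \sigma_j=\theta^2a_j/\sqrt D .$$
Note that $a_0>1$. Let $L$ be the first index with $a_L=1$; it is bounded independently of $n$. To *clip* a vector is to project it onto a ball of the stated radius.

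1. Clip every feature vector to norm $2\sqrt d$. Form $L+1$ disjoint batches of size $n_0=\lfloor n/(L+1)\rfloor$. One batch $(X',Y')$ keeps its labels. The others, $X_0,\dots,X_{L-1}$, do not.
2. Add $N(0,d^2/(\theta\rho))$ noise to $\|X_0\|^2$. If the result exceeds $2\Lambda$, abort and output a fixed classifier.
3. Form $K$ by clipping each entry of $X_0X'^\top$ to magnitude $\theta^{-1/2}\sqrt{\lambda^2s+d}$. Set $M_0=\frac{k}{n_0\sqrt\lambda}KY'$.
4. For $j=0,\dots,L-1$, set $M_j=X_jF_j$ if $j\ge1$. Clip each row of $M_j$ to norm $b_j$, obtaining $\bar M_j$. With a fresh standard Gaussian matrix $G_j$, set
$$F_{j+1}=\frac{X_j^\top\bar M_j}{n_0\lambda}+\sigma_jG_j .$$
5. Output $F_L$.

Each tail of the noise in step 2 beyond $\Lambda$ has probability at most
$$\exp\big(-\Lambda^2\theta\rho/(2d^2)\big)\le\exp(-\theta\rho/\mu^2)\le\exp(-\theta^{-7}). \tag{6}$$

### D.2 Bounding the leakage

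Consider two datasets that differ in one example. For the same past releases, only the steps that use this example's batch are affected.

*The example lies in $X_j$.* Only one row of $X_j$ and one row of $\bar M_j$ change. The mean of $F_{j+1}$ therefore changes in Frobenius norm by $\Delta\le4\sqrt d\,b_j/(n_0\lambda)$. Hence
$$\Delta^2/\sigma_j^2\le C\theta^{-5}k\mu^2\le C\theta\rho .$$
If $j=0$, then $\|X_0\|^2$ also changes, by at most $4d$. This adds $16\theta\rho$ to the sum in (F4).

*The example lies in $(X',Y')$, and $\|X_0\|^2\le3\Lambda$.* The matrix $KY'$ changes by at most $2\theta^{-1/2}\sqrt{n_0(\lambda^2s+d)}$ in Frobenius norm. Row clipping is nonexpansive, and $\Lambda\le16n\lambda D/n_*$. So the change $\Delta$ in the mean of $F_1$ satisfies
$$\Delta^2\le C\theta^{-1}\frac{k^2D(s+D/\lambda)}{n^2n_*}.$$
Since $\sigma_0^2=\theta^6n_*/(sD)$, we obtain
$$\frac{\Delta^2}{\sigma_0^2}\le C\theta^{-7}\cdot\begin{cases}k\mu^2\cdot\dfrac{ks}n\Big(\dfrac sn+\dfrac D{n\lambda}\Big),&n_*=n,\\[2ex]\Big(\dfrac{ks}n\Big)^2+k\mu^2\cdot\dfrac{ks}d,&n_*=D.\end{cases}$$
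By (5), this is at most $C\theta\rho$ in both cases.

*The example lies in $(X',Y')$, and $\|X_0\|^2>3\Lambda$.* The test has the same law in both runs. By (6), it aborts except with probability $\exp(-\theta^{-7})$. Conditional on not aborting, the KL divergence between the runs is polynomially bounded, since $\|X_0\|^2\le4nd$.

By (F4), the learner is $(\theta^{1/4}\rho,\exp(-n^{\Omega(1)}))$-private, and neighboring datasets give outputs with KL divergence $O(\theta\rho)$. The examples are independent given $U$, so the chain rule and convexity of KL divergence give
$$I(h;S\mid U)\le\sum_iI(h;S_i\mid S_{-i},U)=O(n\theta\rho).$$

### D.3 Bounding the error

By (F1) and (6), w.v.h.p. no feature vector is clipped, $\|X_0\|^2\le\Lambda$, and the test passes. The entries of $X_0X'^\top$ are $\tilde O(\sqrt{\operatorname{tr}\Sigma^2})$ w.v.h.p., so none is clipped in step 3. In that case $M_0=X_0F_0$, where
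$$F_0=\frac k{n_0\sqrt\lambda}X'^\top Y'.$$

We analyze the iteration with all clipping removed, so that $F_j$ is independent of $X_j$. We claim that w.v.h.p.
$$\alpha(F_j)\lesssim\theta,\qquad\beta(F_j)\lesssim\theta a_j. \tag{7}$$

For $j=0$, Lemma A.3 bounds $\alpha$. The unfavored coordinates are independent of the labels, so
$$\beta(F_0)^2\lesssim\frac{kD}{n\lambda}=\frac{ks}n\cdot\frac D{\lambda n_*}\cdot\frac{n_*}s\le\theta^2a_0^2 .$$

Suppose that (7) holds at step $j$, and let $f$ be a column of $F_j$. Then $f^\top\Sigma f\lesssim\lambda a_j^2$. In particular, all rows of $X_jF_j$ have norm $\tilde O(a_j\sqrt{k\lambda})<b_j$ w.v.h.p., so row clipping would have no effect.

Before noise is added, the next column is
$$UU^\top f+\lambda^{-1}\Pi f+e,\qquad e=\lambda^{-1}(X_j^\top X_j/n_0-\Sigma)f .$$
In an eigenbasis of $\Sigma$, each coordinate of $e$ is a centered average of products of two Gaussians. By Bernstein's inequality, the favored coordinates are $\tilde O(a_j/\sqrt n)$ and the unfavored ones are $\tilde O(a_j/\sqrt{n\lambda})$. Using (5) and $a_j\sqrt{s/n_*}\le\theta$, we get
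$$\alpha(F_{j+1})\lesssim\alpha(F_j)+a_j\sqrt{s/n}+\sigma_j\sqrt s\lesssim\theta,$$
$$\beta(F_{j+1})\lesssim\frac{\beta(F_j)}\lambda+a_j\sqrt{\frac D{n\lambda}}+\sigma_j\sqrt D\lesssim\theta^2a_j\le\theta a_{j+1}.$$

There are only constantly many steps, so this proves (7). Since $a_L=1$, Lemma A.2 gives $\mathsf{acc}\to1$. ∎

## E Comparison to MNI and the averaging scheme

Throughout this section, $F$ is one of the two weight matrices and $\nu$ is given by (3). Conditions (1) and (2) say exactly that $ks/n$ and the corresponding $\nu/\lambda$ are polynomially small.

For averaging, put $E=I_k$. For MNI, let $E$ be a $k\times(k-1)$ frame orthogonal to $\mathbf 1$. Let $k'$ be the number of columns of $E$. In both cases, $F=FEE^\top$ and $J=JEE^\top$.

### E.1 Structure of the weights

**Lemma E.1.** After multiplying $F$ by a positive deterministic scalar of polynomial size, we have
$$FE=UB+QR,$$
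where $R\succeq0$ and, given $U$, the matrix $Q$ is a uniform $d\times k'$ frame orthogonal to $U$. W.v.h.p., $\|B-\kappa JE\|\lesssim\sqrt{ks/n}$ and all eigenvalues of $R^2$ are $\Theta(\nu)$.

*Proof.* Write $X=\sqrt\lambda ZU^\top+G_0U_\perp^\top$, and put $A_U=G_0G_0^\top$ and $A=\lambda ZZ^\top+A_U$. The matrix $G_0$ is standard Gaussian and independent of $(Z,Y)$. By (F1), $A_U=d(I+o(1))$ w.v.h.p.

Before rescaling, $FE=X^\top M$, with $M=YE$ for averaging and $M=A^{-1}YE$ for MNI. Thus
$$B=\sqrt\lambda Z^\top M,\qquad R^2=M^\top A_UM .$$
The matrix $M$ depends on $G_0$ only through $A_U$. Invariance of $G_0$ under right rotations therefore makes the polar factor $Q$ uniform.

For averaging, rescale by $k/(n\sqrt\lambda)$ and apply Lemma A.3.

For MNI, put $d_1=d-n+k'$. Let $O$ be an $n\times(s+k')$ frame, determined by $(Z,Y)$, whose span contains the columns of $Z$ and $YE$. By (F3) and (F1),
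$$O^\top A_U^{-1}O=d_1^{-1}\big(I+\tilde O(\sqrt{s/d})\big).$$
Since $\|Z\|\,\|Y\|=O(n/\sqrt k)$, Lemma A.3 gives
$$Z^\top A_U^{-1}Z=\frac n{d_1}\big(I+\tilde O(\sqrt{s/n})\big),\qquad Z^\top A_U^{-1}YE=\frac n{kd_1}\big(\kappa JE+\tilde O(\sqrt{ks/n})\big).$$
As in Wu and Sahai's analysis, we use the push-through identity $Z^\top A^{-1}=(I+\lambda Z^\top A_U^{-1}Z)^{-1}Z^\top A_U^{-1}$. It gives the claim about $B$ after rescaling by $k(d_1+n\lambda)/(n\sqrt\lambda)$.

It remains to show that $R^2$ has eigenvalues $\Theta(n/(kd))$ before rescaling. For the upper bound,
$$R^2\preceq M^\top AM\preceq E^\top Y^\top A_U^{-1}YE.$$
For the lower bound, let $\Pi_Z$ project onto the orthogonal complement of the columns of $Z$. Then $\Pi_ZA_UM=\Pi_ZYE$, and so
$$R^2=(A_UM)^\top A_U^{-1}(A_UM)\succeq\frac{E^\top Y^\top\Pi_ZYE}{\|A_U\|}=\frac n{kd}\Big(\big(1-\tfrac{\kappa^2}k\big)I+o(1)\Big).$$

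Finally, $\sup_k\kappa^2/k<1$. Indeed, for a unit vector $v\perp\mathbf 1$, the variable $v_\ell$ has variance $1/k$. Its projection onto linear functions of $z$ has variance $\kappa^2/k^2$. It is not itself linear, so $\kappa^2/k<1$ for every $k$, and this ratio tends to zero as $k\to\infty$. ∎

### E.2 Proof of Theorem 3.3

We use the normalization of Lemma E.1.

**Part (a).** Fix a small $\eta>0$, and take $\zeta=n^{-C}$ with $C$ large. Clip $F+\zeta G$ to squared Frobenius norm $n^\eta k(1+\nu)$. Then add Gaussian noise of variance $\sigma^2=n^{-\eta}/D$ to each entry.

By Lemma E.1, the clipping is inactive w.v.h.p., and the output satisfies
$$\alpha+\beta\lesssim\sqrt{ks/n}+\sqrt{\nu/\lambda}+n^{-\eta/2}.$$
So $\mathsf{acc}\to1$ by Lemma A.2. Comparing the conditional law of the output with pure noise gives
$$\mathsf{mem}\le\frac{n^\eta k(1+\nu)}{2n\sigma^2}\le n^{2\eta}k\mu(1+\nu).$$
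For MNI, $k\mu(1+\nu)\asymp n^{\tau_F}$. For averaging, $k\mu(1+\nu)\asymp n^{\tau_F/2}+n^{\tau_F}$. Since $u\ge0$ and $u>\tau_F$, we have $\mathsf{mem}\le n^u$ for small $\eta$.

**Part (b).** Here $\tau_F>0$, so $\nu\ge1$ for large $n$. Condition on $V$ as in Appendix C, and split $UB=WB_1+VB_2$.

Independently of everything else, draw $H^2\sim\mathrm{Wishart}_k(d')$, $H'^2\sim\mathrm{Wishart}_{k'}(d-s)$ and a $k\times k'$ standard Gaussian matrix $G_1$. Then
$$\Gamma=WH,\qquad G=QH'+WG_1$$
are independent standard Gaussian matrices on $V^\perp$. When $R$ is invertible, direct substitution gives
$$FE=VB_2+(\Gamma P_*+G)R_*,$$
where
$$R_*=H'^{-1}R,\qquad P_*=H^{-1}(B_1R^{-1}H'-G_1).$$

By Lemma E.1 and (F1), w.v.h.p. all of $\Gamma,G,P_*,R_*,B_2$ have polynomially bounded norms, and
$$\|P_*\|^2\lesssim\frac1\nu+\frac kd\lesssim\frac1\nu .$$
The last step uses $k\nu\le s\lambda\le d$.

On this event, let $T$ be $(P_*,R_*,B_2)$ rounded entrywise to multiples of $n^{-C'}$, let $P$ be the rounded $P_*$, and let $h'=h^\circ$. Off this event, put $T=\bot$, $P=0$ and $h'=\bot$. Proposition 4.2 applies to $\Xi=\Gamma P+G$ with $\gamma\lesssim1/\nu$.

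*First term.* The bound (4) holds for the same reason as before.

*Second term.* Choose the constant $C'$ large enough that, when $T\ne\bot$, the matrix $F$ is within $\zeta$ in Frobenius norm of a function of $(\Xi,T)$. Given $(\Xi,T)$, observing $F$ with Gaussian noise of variance $\zeta^2$ then conveys at most $\frac12$ nat. So $I(h';\Gamma\mid\Xi,T)\le\frac12+\log2$.

*Third term.* The variable $T$ takes $\exp(O(ks\log n))$ values, so $I(T;\Gamma,G)\lesssim ks$.

Altogether,
$$I(h';W\mid V)\lesssim\frac{n^{1+u}}\nu+ks\asymp kD\,\big(n^{u-\tau_F}+n^{-q}\big).$$
Proposition 4.1 applies to $h'$, which equals $h$ with probability $1-o(1)$. Hence $\mathsf{acc}\le1/k+o(1)$. ∎
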